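\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\AAA}{\mathsf{A}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\WW}{\mathsf{W}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\aaa}{\mathbf{a}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}

\title{A sharp computational threshold for the design of weighting operators}
\author{Claude}
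\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basis pursuit with the weights $w_i=\|\BB\AAA\ee_i\|_2$ recovers every single source, provided that no column of $\BB\AAA$ is a multiple of another. Elvetun, Nielsen and Sudheer, who proved this, asked how the operator $\BB$ should be chosen from the forward matrix $\AAA$. We determine how far an efficient choice can go, for exact data and in the worst case over rational matrices.

Fix $s\ge2$, and suppose that some unknown $\BB$ has a null space constant of order $s$ which is at most a fixed $\rho<1$. If $s\rho^2<1$, a semidefinite program finds, in polynomial time, an operator which recovers all $s$-sparse vectors. If $s\rho^2>1$, no polynomial-time algorithm does so unless $\mathrm P=\mathrm{NP}$.

Our construction also shows that the single source guarantee is nearly all that can be obtained efficiently in general. For every fixed $\beta<1$, it is NP-hard to distinguish matrices with $m$ rows for which a diagonal $\BB$ of bounded condition number recovers all $m^\beta$-sparse vectors from matrices for which no $\BB$ recovers all $2$-sparse vectors.
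\end{abstract}

\section{Introduction}

Suppose that we seek a sparse solution of
\begin{equation*}
    \AAA\xx=\yy,
\end{equation*}
where the null space $\NN(\AAA)$ of $\AAA\in\mathbb R^{m\times n}$ is non-trivial. Minimization of the $\ell^1$-norm succeeds under incoherence or restricted isometry assumptions \cite{FR}. In inverse source problems, however, it may misplace even a single source.

Elvetun and Nielsen \cite{EN1,EN2} removed this defect by weighting the $\ell^1$-norm with the column norms of $\AAA^\dagger\AAA$. Together with Sudheer \cite{ENS}, they showed that the column norms of $\BB\AAA$ serve the same purpose for essentially any $\BB$. Their results for several sources need further assumptions on $\BB\AAA$, and their experiments show that the choice of $\BB$ then matters. They leave open how $\BB$ should be designed from $\AAA$.

Several related problems have been studied. Juditsky and Nemirovski \cite{JN} and d'Aspremont and El Ghaoui \cite{dAEG} use convex programs to certify recovery for a given matrix, and \cite{JN} also optimizes over unrestricted weights. Elad \cite{Elad} proposes a heuristic for choosing a left factor which reduces the coherence. Kelner, Koehler, Meka and Rohatgi \cite{KKMR} compute unrestricted weights for the LASSO with Gaussian designs, and give a lower bound based on a low-degree conjecture. Tillmann and Pfetsch \cite{TP} prove that computing the null space constant of a given matrix is NP-hard when the sparsity $s$ is part of the input. For fixed $s$, that computation only requires polynomially many linear programs. We know of no earlier approximation guarantee or hardness result for the choice of $\BB$.

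In this paper we prove a guarantee and a lower bound which match. For fixed $s$, the best null space constant that any $\BB$ can achieve, if it is below one, can be approached in polynomial time up to a factor $\sqrt s$. No smaller factor is possible unless $\mathrm P=\mathrm{NP}$. The lower bound is our main result. It holds already for $s=2$, and even if a diagonal operator of bounded condition number is known to recover $m^{\beta}$ sources, for any fixed $\beta<1$. It is a worst-case statement about weights of the form used in \cite{ENS}: the hard matrices are built for the purpose, and are not discretizations of the PDE studied there.

Section \ref{sec:weighting} formulates the design problem and shows, by an example, that it is not convex. The results are presented in Section \ref{sec:analysis}, with two technical proofs placed in the appendices.

\section{Weighting and motivation}\label{sec:weighting}

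Let $\aaa_1,\ldots,\aaa_n$ be the columns of $\AAA$, assumed to be nonzero. We write $\AAA_J$ for the submatrix with columns in $J$. A \emph{weighting operator} is a matrix $\BB$, with $m$ columns and any number of rows, such that all the weights
\begin{equation}\label{eq:W}
    w_i=\|\BB\aaa_i\|_2,\qquad i=1,\ldots,n,
\end{equation}
are positive. With $\WW=\operatorname{diag}(w_i)$ and $\CC=\BB\AAA$, the method of \cite{ENS} reads
\begin{equation}\label{eq:var}
    \min_\xx\left\{\tfrac12\|\CC\xx-\BB\yy\|_2^2+\alpha\|\WW\xx\|_1\right\}.
\end{equation}
We say that $\BB$ \emph{recovers} $\xx^*$ if $\xx^*$ is the only solution of the associated basis pursuit problem
\begin{equation*}
    \min_\xx\|\WW\xx\|_1\quad\text{subject to}\quad\AAA\xx=\AAA\xx^*.
\end{equation*}
If the columns of $\CC$ are pairwise non-parallel, then $\BB$ recovers all $1$-sparse vectors \cite[Theorem 3.1]{ENS}.

Let $\FF$ be a list of supports. The \emph{null space constant} $\rho_\FF(\BB)$ is the least $\rho\ge0$ such that
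\begin{equation}\label{eq:nsp}
    \sum_{j\in J}w_j|z_j|\le\rho\sum_{i\notin J}w_i|z_i|
    \qquad\text{for all }\zz\in\NN(\AAA),\ J\in\FF,
\end{equation}
and it is infinite if there is no such $\rho$. We write $\rho_s(\BB)$ when $\FF$ consists of all sets with at most $s$ elements. By the standard null space criterion \cite[Chapter 4]{FR}, applied to $\AAA\WW^{-1}$, the operator $\BB$ recovers every vector supported in a member of $\FF$ if and only if $\rho_\FF(\BB)<1$. The design problem is thus to make $\rho_\FF(\BB)$ small.

\subsubsection*{Remark}
If $\rho_s(\BB)>1$, there are an $s$-sparse $\xx^*$ and an $\xx$ with $\AAA\xx=\AAA\xx^*$ and $\|\WW\xx\|_1<\|\WW\xx^*\|_1$. Every minimizer $\xx_\alpha$ of \eqref{eq:var} with $\yy=\AAA\xx^*$ satisfies $\|\WW\xx_\alpha\|_1\le\|\WW\xx\|_1$. It therefore stays away from $\xx^*$, uniformly in $\alpha>0$.

\subsubsection*{Motivating example}
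The squared weights are linear functions of $\MM=\BB^T\BB$, so one might hope that the good matrices $\MM$ form a convex set. Let $\vv_1,\ldots,\vv_6\in\mathbb R^7$ be unit vectors, orthogonal to $\ee_1$ and $\ee_2$, which form a regular simplex centered at the origin. Put
\begin{equation*}
    \AAA=[\,\ee_1\quad\ee_2\quad\ee_1+\ee_2+\vv_1\quad\cdots\quad\ee_1+\ee_2+\vv_6\,].
\end{equation*}
The null space is spanned by $(1,1,-\frac16,\ldots,-\frac16)$. For $\BB=\operatorname{diag}(b_1,b_2,1,\ldots,1)$ with $b_1,b_2>0$, the first two weights are $b_1$ and $b_2$, and the others equal $(1+b_1^2+b_2^2)^{1/2}$.

The choices $(b_1,b_2)=(1,\frac14)$ and $(\frac14,1)$ both give $\rho_2=5/\sqrt{33}<1$. The average of their matrices $\MM$ has $b_1^2=b_2^2=17/32$ and gives $\rho_2=\sqrt{34/33}>1$. Thus two good operators may have a bad mixture. More generally, if a fixed sum of squared weights is spread evenly over $s$ columns instead of being placed on one, the sum of the weights grows by the factor $\sqrt s$. This turns out to be the exact price of an efficient design.

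\section{Analysis}\label{sec:analysis}

We begin with a convex design method. In \cite[Proposition 3.6]{ENS}, a pre-orthogonalizer is used to make the columns in one prescribed support orthogonal. We introduce one such auxiliary operator $\BB_J$ for each $J\in\FF$, and compare all of them with a common $\BB$. In terms of $\MM=\BB^T\BB$ and $\HH_J=\BB_J^T\BB_J$, the conditions are
\begin{equation}\label{eq:sdp}
\begin{aligned}
    \HH_J&\succeq0,\\
    \AAA_J^T\HH_J\AAA_J&\succeq\operatorname{diag}(\aaa_j^T\MM\aaa_j)_{j\in J},\\
    \aaa_i^T\HH_J\aaa_i&\le\theta^2\,\aaa_i^T\MM\aaa_i\qquad\text{for all }i\notin J,
\end{aligned}
\end{equation}
for every $J\in\FF$. For a given $\theta\ge0$, these are linear matrix inequalities in $\MM$ and the $\HH_J$.

\begin{theorem}\label{thm:sdp}
Let the members of $\FF$ have at most $s$ elements, let $\BB$ be a weighting operator, and put $\MM=\BB^T\BB$.
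\begin{enumerate}[(i)]
    \item If $\rho_\FF(\BB)\le\theta$, then there are matrices $\HH_J$ which satisfy \eqref{eq:sdp}, with equality in the second line.
    \item If there are matrices $\HH_J$ which satisfy \eqref{eq:sdp}, then $\rho_\FF(\BB)\le\sqrt s\,\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use the known relation between \eqref{eq:nsp} and dual certificates, cf.\ \cite{JN}. Fix $J\in\FF$ and $\sigma\in\{\pm1\}^J$. By \eqref{eq:nsp}, the functional $\zz_{J^c}\mapsto-\sum_{j\in J}\sigma_jw_jz_j$ is well defined on $\{\zz_{J^c}:\zz\in\NN(\AAA)\}$, and is bounded by $\theta\sum_{i\notin J}w_i|z_i|$. By the Hahn--Banach theorem it equals $\sum_{i\notin J}u_iz_i$, where $|u_i|\le\theta w_i$. Setting $u_j=\sigma_jw_j$ on $J$ gives a vector $\uu\perp\NN(\AAA)$. Hence $\uu=\AAA^T\cc_\sigma$ for some $\cc_\sigma$, that is,
\begin{equation}\label{eq:cert}
    (\aaa_j,\cc_\sigma)=\sigma_jw_j\quad(j\in J),\qquad
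    |(\aaa_i,\cc_\sigma)|\le\theta w_i\quad(i\notin J).
\end{equation}
Let $\HH_J$ be the mean of $\cc_\sigma\cc_\sigma^T$ over all $\sigma$. Since $\sigma_j\sigma_{j'}$ has mean zero for $j\ne j'$, the claim follows from \eqref{eq:cert}.

(ii) Write $\HH_J=\BB_J^T\BB_J$. For $\zz\in\NN(\AAA)$,
\begin{equation*}
    \Big(\sum_{j\in J}w_j^2z_j^2\Big)^{1/2}
    \le\Big\|\sum_{j\in J}z_j\BB_J\aaa_j\Big\|_2
    =\Big\|\sum_{i\notin J}z_i\BB_J\aaa_i\Big\|_2
    \le\theta\sum_{i\notin J}w_i|z_i|.
\end{equation*}
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Error amplification can be controlled by adding the convex constraint $\II\preceq\MM\preceq\kappa^2\II$, which bounds the condition number of $\BB$ by $\kappa$. No such bound has to be assumed in order to obtain a polynomial running time.

\begin{theorem}\label{thm:alg}
There is an algorithm with the following property. Its input is a rational matrix $\AAA$, a list $\FF$ of sets with at most $s$ elements, and rational numbers $\rho,\varepsilon\in(0,1]$. If some weighting operator has $\rho_\FF\le\rho$, it returns a rational weighting operator $\BB$ with
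\begin{equation*}
    \rho_\FF(\BB)\le\sqrt s\,(\rho+\varepsilon)
    \qquad\text{and}\qquad\NN(\BB\AAA)=\NN(\AAA).
\end{equation*}
The running time is polynomial in the length of the input, including the list.
\end{theorem}

\begin{proof}
See Appendix \ref{app:alg}.
\end{proof}

Our main result states that the factor $\sqrt s$ cannot be reduced, whichever target value $t\le1$ is set for the null space constant.

\begin{theorem}\label{thm:hard}
Fix an integer $s\ge2$ and real numbers with $t/\sqrt s<\rho<t\le1$ and $0<\beta<1$. There is a constant $\kappa$ such that it is NP-hard to distinguish the following cases, for rational $m\times n$ matrices $\AAA$ with $n>m$ and pairwise non-parallel columns.
\begin{enumerate}[(a)]
    \item Some diagonal $\BB$ with condition number at most $\kappa$ has $\rho_k(\BB)\le\rho$ for an integer $k\ge\max\{s,m^\beta\}$.
    \item Every weighting operator has $\rho_s(\BB)>t$.
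\end{enumerate}
Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a rational weighting operator with $\rho_s(\BB)\le t$ for every such matrix satisfying (a).
\end{theorem}

Before proving this, we isolate the mechanism of the motivating example. Let $\Lambda$ be a finite set. For $p\in[0,\infty)^\Lambda$ and $X\subseteq\Lambda$, write $p(X)=\sum_{\lambda\in X}p_\lambda$. A \emph{test} is a tuple $(X_1,\ldots,X_r;X_0,\gamma)$, where $2\le r\le s$, the sets $X_l\subseteq\Lambda$ are nonempty, and $\gamma>0$ is rational. Its \emph{value} at $p$ is
\begin{equation}\label{eq:value}
    \frac{\sqrt{p(X_1)}+\cdots+\sqrt{p(X_r)}}
         {\sqrt{p(X_1)+\cdots+p(X_r)+\gamma^2p(X_0)}}.
\end{equation}
For a list of tests, let $\Phi(p)$ be the largest value. Note that $\Phi(p)\le\sqrt s$.

We will build a matrix for which choosing $\BB$ amounts to choosing $p$, with $\Phi(p)$ in the role of the null space constant. Two difficulties arise. An arbitrary $\BB$ must do no better than a diagonal one, and the many unintended null vectors must be harmless. They are handled by properties (ii) and (iii) below, respectively. For a vector $\gv$ indexed by $\Lambda\times\Omega$, let $\gv^X$ be obtained by setting all entries outside $X\times\Omega$ to zero.

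\begin{lemma}\label{lem:vectors}
Fix integers $s,d\ge2$ and $0<\mu<1$. Let $q$ be a sufficiently large power of two, let $1\le|\Lambda|\le q$, and put $Q=q^{2d+2}$ and $k=q^{d-1}$. In time polynomial in $q$, one can construct a set $\Omega$ with $q^{d+1}$ elements and vectors $\gv_f\in\{0,\pm1\}^{\Lambda\times\Omega}$, divided into $qQ^s$ classes of $Q$ vectors each, with the following properties.
\begin{enumerate}[(i)]
    \item The support of $\gv_f$ is $\Lambda\times\Gamma_f$, where $|\Gamma_f|=q$ and $|\Gamma_f\cap\Gamma_{f'}|\le2\mu q$ for $f\ne f'$.
    \item Over each class, the mean of $\gv_f$ is zero and the mean of $\gv_f\gv_f^T$ is a diagonal matrix $\Sigma$, the same for all classes.
    \item If $\sum_fc_f\gv_f^{X_f}=\mathbf0$ with nonempty sets $X_f\subseteq\Lambda$, then $\sum_{f\in S}|c_f|\le4\mu\|\cc\|_1$ whenever $|S|\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We attach signs to the edges of the expander graphs of Guruswami, Umans and Vadhan \cite{GUV}; see Appendix \ref{app:vectors}.
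\end{proof}

Given a nonempty list of tests, take $q$ to be at least $|\Lambda|$ and at least $2^{s+1}$ times the number of tests. Each test $(X_1,\ldots,X_r;X_0,\gamma)$ contributes two kinds of columns to $\AAA$.
\begin{itemize}
    \item For each $l=1,\ldots,r$, take an unused class and include the $Q$ vectors $\gv_f^{X_l}$. These are the \emph{source columns} in position $l$.
    \item For each choice of source columns $\aaa_{j_1},\ldots,\aaa_{j_r}$ of this test, one in each position, and each $\sigma\in\{\pm1\}^r$, take an unused class and include the $Q$ vectors
    \begin{equation}\label{eq:decoy}
        \sigma_1\aaa_{j_1}+\cdots+\sigma_r\aaa_{j_r}+\gamma\,\gv_f^{X_0}.
    \end{equation}
    We call them \emph{decoys}. They form a \emph{bundle} with \emph{parents} $j_1,\ldots,j_r$.
\end{itemize}
A test uses $r+2^rQ^r\le2^{s+1}Q^s$ classes, so there are enough classes. The matrix is built in time polynomial in $q$, and
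\begin{equation}\label{eq:size}
    m=|\Lambda|q^{d+1}\le q^{d+2}<Q\le n.
\end{equation}

\begin{lemma}\label{lem:lower}
Let $\BB$ be any weighting operator for this matrix, and define
\begin{equation}\label{eq:p}
    p_\lambda=\sum_{\omega\in\Omega}\Sigma_{(\lambda,\omega),(\lambda,\omega)}\,\|\BB\ee_{(\lambda,\omega)}\|_2^2.
\end{equation}
Then $p(X_1),\ldots,p(X_r)>0$ in every test. If $\rho_s(\BB)\le t\le1$, then $\Phi(p)\le t$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:vectors}(ii), the mean of $\|\BB\gv_f^X\|_2^2$ over any class is $p(X)$. The weights are positive, so the first claim follows.

Fix a test. In each position $l$, choose a source column $\aaa_{j_l}$ whose weight $u_l$ is at least $\sqrt{p(X_l)}$. By averaging over the signs, we can choose $\sigma$ so that $\vv=\sum_l\sigma_l\aaa_{j_l}$ satisfies $\|\BB\vv\|_2^2\le\sum_lu_l^2$.

Each class has mean zero. The decoys in the corresponding bundle therefore have mean $\vv$, and their squared weights have mean $\|\BB\vv\|_2^2+\gamma^2p(X_0)$. In particular, the vector with entries $\sigma_l$ at the parents, $-1/Q$ on the bundle and zero elsewhere belongs to $\NN(\AAA)$. Insert it in \eqref{eq:nsp}, with $J$ the set of parents. Since the mean weight of the decoys is at most their root mean square weight, we obtain
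\begin{equation*}
    \Big(\sum_lu_l\Big)^2-t^2\sum_lu_l^2\le t^2\gamma^2p(X_0).
\end{equation*}
As $t\le1$, the left side is a polynomial in the $u_l$ with non-negative coefficients. The inequality thus remains true when each $u_l$ is lowered to $\sqrt{p(X_l)}$. It then says that \eqref{eq:value} is at most $t$.
\end{proof}

In the opposite direction, a diagonal operator nearly attains $\Phi(p)$, even at the much larger sparsity $k$.

\begin{lemma}\label{lem:upper}
Suppose that all sets in the tests have at most $R$ elements, and that the numbers $\gamma$ belong to a fixed finite set. Let $p\in[\tau,1]^\Lambda$ with $\tau>0$, and let $\BB$ be diagonal with entry $\sqrt{p_\lambda/q}$ at $(\lambda,\omega)$. For sufficiently small $\mu$, this is a weighting operator and
\begin{equation*}
    \rho_k(\BB)\le\Phi(p)+O(\mu).
\end{equation*}
The bound on $\mu$ and the implied constant depend only on $s$, $R$, $\tau$ and the set of numbers $\gamma$.
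\end{lemma}

\begin{proof}
Lemma \ref{lem:vectors}(i) gives $\|\BB\gv_f^X\|_2^2=p(X)$ and, for $f\ne f'$ and sets occurring in the tests, $|(\BB\gv_f^X,\BB\gv_{f'}^{X'})|\le2\mu R$. A source column in position $l$ thus has weight $\sqrt{p(X_l)}$, and the decoy \eqref{eq:decoy} has squared weight
\begin{equation*}
    p(X_1)+\cdots+p(X_r)+\gamma^2p(X_0)+O(\mu).
\end{equation*}
Hence all weights lie between two positive constants, and
\begin{equation}\label{eq:parents}
    \sum_{j\text{ parent of }b}w_j\le(\Phi(p)+O(\mu))\,w_i
    \qquad\text{for every bundle $b$ and }i\in b.
\end{equation}

Let $\zz\in\NN(\AAA)$ and put $Z_b=\sum_{i\in b}z_i$. Each column of $\AAA$ introduces one new vector $\gv_f^X$. Collecting the coefficients of these vectors in $\AAA\zz=\mathbf0$ gives a relation as in Lemma \ref{lem:vectors}(iii), with
\begin{equation*}
    c_i=\gamma z_i\quad\text{for a decoy }i,\qquad
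    c_j=z_j+\sum_b\sigma_{bj}Z_b\quad\text{for a source column }j.
\end{equation*}
Here $\gamma$ belongs to the test of $i$, and $\sigma_{bj}$ is the sign of $j$ in \eqref{eq:decoy} if $j$ is a parent of $b$, and zero otherwise. A bundle has at most $s$ parents, so $\|\cc\|_1=O(\|\WW\zz\|_1)$.

Let $|J|\le k$. By Lemma \ref{lem:vectors}(iii), $\sum_{i\in J}|c_i|=O(\mu)\|\WW\zz\|_1$. In particular, the decoys in $J$ contribute only $O(\mu)\|\WW\zz\|_1$ to $\|\WW\zz\|_1$. Using also \eqref{eq:parents}, we find that
\begin{align*}
    \sum_{j\in J}w_j|z_j|
    &\le\sum_b|Z_b|\sum_{j\text{ parent of }b}w_j+O(\mu)\|\WW\zz\|_1\\
    &\le\Phi(p)\sum_{i\text{ decoy}}w_i|z_i|+O(\mu)\|\WW\zz\|_1\\
    &\le\Phi(p)\sum_{i\notin J}w_i|z_i|+O(\mu)\|\WW\zz\|_1.
\end{align*}
Split $\|\WW\zz\|_1$ into its parts on $J$ and $J^c$, and move the former to the left side. Since $\Phi(p)\le\sqrt s$, the result follows.
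\end{proof}

It remains to encode a hard problem by tests. A \emph{label cover} instance is a bipartite graph $(U,V,E)$ without isolated vertices, together with a map $\pi_e:\{1,\ldots,R\}\to\{1,\ldots,R\}$ for each edge. A labeling $\ell$ of the vertices \emph{satisfies} $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. We use the following standard consequence of the PCP theorem \cite{ALMSS} and the parallel repetition theorem \cite{Raz}: For every $\eta>0$ there is an $R$ such that it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which no labeling satisfies more than a fraction $\eta$ of the edges.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Since $\rho>t/\sqrt s$, we can choose an integer $L>2/\rho$, a rational $\gamma>0$, and then $\delta\in(0,1/s)$, such that
\begin{equation}\label{eq:constants}
    \frac1\rho<\sqrt{1+\gamma^2}<\frac{s\sqrt{1/s-\delta}}{t}.
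\end{equation}
Let $R$ correspond to $\eta=\delta L^{-4}$. Given a label cover instance, put $\Lambda_x=\{x\}\times\{1,\ldots,R\}$ for each vertex $x$, and let $\Lambda$ be the union of these sets. We use two kinds of tests.
\begin{itemize}
    \item \emph{Link tests} $(X,X;X',L)$. For each edge $e=(u,v)$, take $(X,X')=(\Lambda_v,\Lambda_u)$, and also $(X,X')=(\{(u,a)\},\{(v,\pi_e(a))\})$ for each label $a$.
    \item \emph{Split tests} $(X_1,\ldots,X_s;\Lambda_u,\gamma)$, for each $u\in U$ and each partition of $\Lambda_u$ into $s$ nonempty sets.
\end{itemize}
The number of tests is polynomial in the size of the instance. Choose $\tau\in(0,1)$ such that
\begin{equation*}
    \rho':=\max\left\{\frac2L,\ \frac{1+s\sqrt{R\tau}}{\sqrt{1+\gamma^2}}\right\}<\rho.
\end{equation*}
Next choose $\mu$ so that Lemma \ref{lem:upper} applies with an error of at most $\rho-\rho'$, and choose $d\ge2$ with $(d-1)/(d+2)\ge\beta$. These constants do not depend on the instance.

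Build $\AAA$ with the least admissible $q$. This takes polynomial time, and \eqref{eq:size} gives $n>m$ and $k\ge m^\beta$. Also, $k\ge q\ge s$. Lemma \ref{lem:upper} with $p\equiv1$ yields a finite $\rho_k$. Hence any $k$ columns are linearly independent, and in particular no two are parallel.

\medskip\noindent
\emph{A satisfiable instance gives (a).}
Let $\ell$ satisfy all edges. Put $p_{(x,a)}=1$ if $a=\ell(x)$, and $p_{(x,a)}=\tau$ otherwise. In every link test $p(X)\le p(X')$, so its value is at most $2/L$. The value of a split test is
\begin{equation}\label{eq:split}
    \frac1{\sqrt{1+\gamma^2}}\sum_{l=1}^s\sqrt{\frac{p(X_l)}{p(\Lambda_u)}}.
\end{equation}
One term in this sum is at most $1$, and the others are at most $\sqrt{R\tau}$. Thus $\Phi(p)\le\rho'$, and Lemma \ref{lem:upper} gives (a) with $\kappa=\tau^{-1/2}$.

\medskip\noindent
\emph{A good operator gives a good labeling.}
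Let $\BB$ be any weighting operator with $\rho_s(\BB)\le t$, and define $p$ by \eqref{eq:p}. By Lemma \ref{lem:lower}, all $p(\Lambda_x)$ are positive and all tests have value at most $t\le1$. For a link test this implies
\begin{equation}\label{eq:link}
    p(X)\le L^2p(X').
\end{equation}

For $u\in U$, let $\ell(u)$ be a label $a$ which maximizes $p_{(u,a)}$. We claim that $p_{(u,\ell(u))}>\delta p(\Lambda_u)$. Otherwise, distribute the elements of $\Lambda_u$ among $s$ sets, always adding the next element to a set of least mass. The masses never differ by more than $\delta p(\Lambda_u)$, so each set ends with mass at least $(1/s-\delta)p(\Lambda_u)>0$. By \eqref{eq:constants} and \eqref{eq:split}, this partition defines a split test with value greater than $t$, a contradiction.

Applying \eqref{eq:link} twice, we obtain
\begin{equation}\label{eq:decode}
    p_{(v,\pi_e(\ell(u)))}>\delta L^{-4}p(\Lambda_v)=\eta\,p(\Lambda_v)
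    \qquad\text{for every edge }e=(u,v).
\end{equation}
Give each $v\in V$ the label $a$ with probability $p_{(v,a)}/p(\Lambda_v)$. By \eqref{eq:decode}, each edge is satisfied with probability greater than $\eta$. Some labeling therefore satisfies more than a fraction $\eta$ of the edges. An instance without such a labeling must give (b), which proves the NP-hardness.

Finally, suppose that an algorithm as in the last assertion exists. Run it on $\AAA$ for its allotted time, compute the rational numbers \eqref{eq:p} from its output, and accept if \eqref{eq:decode} holds. Every satisfiable instance is accepted. Conversely, \eqref{eq:decode} alone implies that more than a fraction $\eta$ of the edges can be satisfied. This would solve the label cover problem in polynomial time.
\end{proof}

Let $s^*(\AAA)$ be the largest $s$ for which some weighting operator recovers all $s$-sparse vectors. If $n>m$ and the columns are pairwise non-parallel, then
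\begin{equation*}
    1\le s^*(\AAA)\le m/2.
\end{equation*}
The first inequality is \cite[Theorem 3.1]{ENS}, and the second holds because recovery excludes nonzero $2s$-sparse null vectors. Our results give a threshold for the design problem, and show that almost this entire range is hard to resolve.

\begin{corollary}\label{cor:threshold}\mbox{}
\begin{enumerate}[(i)]
    \item Fix $s\ge2$ and $0<\rho<1$, and consider rational matrices for which some weighting operator has $\rho_s\le\rho$. If $s\rho^2<1$, a rational weighting operator which recovers all $s$-sparse vectors can be found in polynomial time. If $s\rho^2>1$, this is impossible unless $\mathrm P=\mathrm{NP}$.
    \item For every fixed $0<\beta<1$, it is NP-hard to distinguish $s^*(\AAA)=1$ from $s^*(\AAA)\ge m^\beta$.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed $s$ there are polynomially many supports. If $s\rho^2<1$, apply Theorem \ref{thm:alg} with rational $\tilde\rho\ge\rho$ and $\varepsilon>0$ such that $\sqrt s(\tilde\rho+\varepsilon)<1$. The remaining claims follow from Theorem \ref{thm:hard} with $t=1$, taking $s=2$ and $\rho=3/4$ in (ii).
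\end{proof}

\subsubsection*{Remark}
The lower bound is caused by the form \eqref{eq:W} of the weights. If arbitrary weights $w_i\ge1$ are allowed, then \eqref{eq:nsp} with constant $\theta$ is equivalent to the existence of the certificates \eqref{eq:cert}. These conditions are linear in the weights and the certificates together. For fixed $s$ and $\theta$, unrestricted weights can therefore be designed by linear programming, in the spirit of \cite{JN}.

\medskip

A second design problem is left unsolved in \cite{ENS}. Theorem 3.5 there guarantees recovery on a prescribed support $J$ if the vectors $\CC^T\CC\ee_j$, $j\in J$, have disjoint supports, but no construction of such a $\BB$ is given. This problem is also hard for two sources.

\begin{proposition}\label{prop:disjoint}
Given an integer matrix $\AAA$, it is NP-hard to decide whether there is a weighting operator for which $\CC^T\CC\ee_1$ and $\CC^T\CC\ee_2$ have disjoint supports.
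\end{proposition}

\begin{proof}
It is NP-complete to decide whether positive integers $b_1,\ldots,b_N$ can be divided into two groups with equal sums \cite{GJ}. Denote the standard basis of $\mathbb R^{N+2}$ by $\aaa_1,\aaa_2,\vv_1,\ldots,\vv_N$, and let $\AAA$ have the columns
\begin{equation*}
    \aaa_1,\quad\aaa_2,\quad\vv_l,\quad\vv_l-\aaa_1-\aaa_2\quad(1\le l\le N),\quad
    \sum_lb_l(2\vv_l-\aaa_1-\aaa_2).
\end{equation*}
Put $\yy_j=\BB^T\BB\aaa_j/w_j^2$ for $j=1,2$, so that $(\yy_j,\aaa_j)=1$. The supports are disjoint if and only if $(\yy_1,\aaa)(\yy_2,\aaa)=0$ for every column $\aaa$. The first two columns force $(\yy_1,\aaa_2)=(\yy_2,\aaa_1)=0$. The next $2N$ columns then force $\{(\yy_1,\vv_l),(\yy_2,\vv_l)\}=\{0,1\}$, which divides the indices $l$ into two groups. The last column says that these groups have equal sums.

Conversely, such a division defines $\yy_1$ and $\yy_2$ through the same relations. The matrix $\BB$ with rows $\yy_1^T,\yy_2^T,\vv_1^T,\ldots,\vv_N^T$ is invertible and satisfies $\BB^T\BB\aaa_j=\yy_j$ for $j=1,2$.
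\end{proof}

\section{Summary}

We have studied how well the weighting operator $\BB$ can be chosen from a rational forward matrix in polynomial time. For a fixed number $s$ of sources, the semidefinite conditions \eqref{eq:sdp} lose at most a factor $\sqrt s$ in the null space constant. Unless $\mathrm P=\mathrm{NP}$, this is optimal, and the threshold for designing an operator which recovers all $s$-sparse vectors lies at $\rho=1/\sqrt s$. Under the same assumption, the mere existence of an operator which recovers $m^\beta$ sources, $\beta<1$, does not allow one to find efficiently an operator which recovers two.

The boundary case $s\rho^2=1$ is not decided here. Nor do we know whether the guarantee can be obtained without listing the supports. Finally, the structure of particular forward matrices, such as those of elliptic source problems, may permit better designs than the worst case.

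\appendix

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

We may assume that $\AAA$ has integer entries and rank $m$. Indeed, clearing denominators and keeping a maximal independent set of rows changes neither the null space nor the set of matrices $\BB\AAA$. We first show that extremely ill-conditioned operators are never needed.

\begin{lemma}\label{lem:cond}
Let $\Delta$ be the largest absolute value of a minor of $\AAA$, of any order. Let $0<\varepsilon\le1$ and $G=15n\Delta/\varepsilon$. If $\rho_\FF(\BB)\le\rho\le1$, then there is an injective $\tilde\BB$, with condition number at most $G^{n+3}$, such that $\rho_\FF(\tilde\BB)\le\rho+\varepsilon$.
\end{lemma}

\begin{proof}
Put $\zeta=\varepsilon/15=n\Delta/G$, and order the columns so that $w_1\le\cdots\le w_n$. Divide the indices into consecutive \emph{levels} by cutting wherever $w_{i+1}>Gw_i$. Define
\begin{equation*}
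    \hat w_1=1,\qquad\hat w_{i+1}=\hat w_i\min\{w_{i+1}/w_i,\,G\}.
\end{equation*}
Then $1\le\hat w_i\le G^{n-1}$, and on level $l$ we have $\hat w_i=\xi_lw_i$ for a constant $\xi_l$. Both $w$ and $\hat w$ grow by at least the factor $G$ at each cut.

Select a basis among the columns greedily, in this order. By Cramer's rule, each $\aaa_i$ is a combination of basis columns with indices at most $i$, with coefficients bounded by $\Delta$. Define a linear map $\BB_0$, with one block of rows for each level, by sending a basis column $\aaa_j$ of level $l$ to $\xi_l\BB\aaa_j$ in block $l$ and to zero in the other blocks. Let $\tilde\BB$ consist of $\BB_0$ stacked on $G^{-1}\II$. The inverse of the basis matrix has entries bounded by $\Delta$, so $\|\BB_0\|_2\le n^2\Delta G^{n-1}\le G^{n+1}$. The least singular value of $\tilde\BB$ is at least $G^{-1}$, and the bound on the condition number follows.

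For $i$ in level $l$, write $\aaa_i=\aaa'+\aaa''$, where $\aaa'$ involves the basis columns of level $l$ and $\aaa''$ those of lower levels. Then
\begin{equation*}
    \|\BB\aaa''\|_2\le\zeta w_i,\qquad
    \|\BB_0\aaa''\|_2\le\zeta\hat w_i,\qquad
    \|\BB_0\aaa'\|_2=\xi_l\|\BB\aaa'\|_2,
\end{equation*}
and $\|\aaa_i\|_2/G\le\zeta\hat w_i$. The weights of $\tilde\BB$ therefore satisfy $|\tilde w_i-\hat w_i|\le3\zeta\hat w_i$.

Let $\zz$ be a nonzero null vector with minimal support. Up to a common factor and signs, its nonzero entries are minors of $\AAA$, so their ratios are at most $\Delta$ in absolute value. Choose $j$ in its support with the highest level, say $l$. On this level $\hat w_i=\xi_lw_i$, while on lower levels both numbers lie in $[0,\hat w_j/G]$. Hence $\sum_i|\hat w_i-\xi_lw_i||z_i|\le\zeta\hat w_j|z_j|$, and
\begin{equation*}
    \sum_i|\tilde w_i-\xi_lw_i||z_i|
    \le4\zeta\sum_i\hat w_i|z_i|\le5\zeta\sum_i\tilde w_i|z_i|.
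\end{equation*}
Together with \eqref{eq:nsp} and $\rho\le1$, this gives
\begin{equation*}
    (1-5\zeta)\sum_{i\in J}\tilde w_i|z_i|\le(\rho+5\zeta)\sum_{i\notin J}\tilde w_i|z_i|,\qquad J\in\FF.
\end{equation*}
Every null vector is a sum of null vectors with minimal support, without cancellation in any coordinate \cite{Rock}. The inequality thus holds on all of $\NN(\AAA)$. Finally, $(\rho+5\zeta)/(1-5\zeta)\le\rho+15\zeta=\rho+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Below, $P$ denotes polynomials in the input length. Apply Lemma \ref{lem:cond} with $\varepsilon/2$, rescale the operator, and use Theorem \ref{thm:sdp}(i). This gives a solution of \eqref{eq:sdp} with $\theta=\rho+\varepsilon/2$, with equality in the second line, and with $\II\preceq\MM\preceq2^P\II$. Summing the constraints over the columns shows that $\operatorname{tr}(\HH_J\AAA\AAA^T)\le2^P$.

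The integer matrices $\AAA\AAA^T$ and $\AAA_J^T\AAA_J$ are positive definite, the latter because $\rho_\FF$ is finite. Their determinants are at least one, so their least eigenvalues are at least $2^{-P}$. In particular, $\|\HH_J\|_2\le2^P$.

Let $\mathcal K$ be the convex set defined by $\MM\succeq\frac12\II$ and by \eqref{eq:sdp} with $\theta=\rho+\varepsilon$. If we add $\frac18\varepsilon^2\II$ to each $\HH_J$ in the solution above, all constraints of $\mathcal K$ hold with a margin of at least $2^{-P}$. Thus $\mathcal K$ contains a ball of radius $2^{-P}$ within distance $2^P$ of the origin. For a rational point, symmetric Gaussian elimination either verifies membership in $\mathcal K$ or yields a separating hyperplane. Under these conditions, the ellipsoid method finds a rational point of $\mathcal K$ in polynomial time \cite[Chapter 3]{GLS}.

Write its first component as $\MM=\sum_ld_l\vv_l\vv_l^T$, with rational $\vv_l$ and rational $d_l>0$. A positive fraction $a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, as one sees from the binary expansion of $ab$. This gives a rational $\BB$ with $\BB^T\BB=\MM$. It is injective, and Theorem \ref{thm:sdp}(ii) applies.
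\end{proof}

\section{Proof of Lemma \ref{lem:vectors}}\label{app:vectors}

We use the following result \cite[Theorem 3.3]{GUV}. Let $F$ be an irreducible polynomial of degree $N$ over $\mathbb F_q$, let $\mathcal P$ be the space of polynomials of degree less than $N$, and let $h$ be a positive integer. For $f\in\mathcal P$ and $y\in\mathbb F_q$, put
\begin{equation*}
    T_yf=\big((f^{h^i}\bmod F)(y)\big)_{i=0}^{d-1}\in\mathbb F_q^d,
    \qquad\Gamma_f=\{(y,T_yf):y\in\mathbb F_q\}.
\end{equation*}
Then every $S\subseteq\mathcal P$ with $|S|\le h^d$ satisfies
\begin{equation*}
    \Big|\bigcup_{f\in S}\Gamma_f\Big|\ge\big(q-(N-1)(h-1)d\big)|S|.
\end{equation*}
When $q$ and $h$ are powers of two, the maps $T_y$ are linear over $\mathbb F_2$, as observed by Cheraghchi \cite{Cher}. Our proof of (iii) adapts the collision counting argument of Berinde, Gilbert, Indyk, Karloff and Strauss \cite{BGIKS}.

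\begin{proof}
Take $\Omega=\mathbb F_q\times\mathbb F_q^d$ and $N=(s+1)(2d+2)+1$. Let $h=q/2^c$, where the integer $c$ is fixed with $2^c\ge Nd/\mu$. For large $q$ we have $h^d\ge2k$, and hence
\begin{equation}\label{eq:expand}
    \Big|\bigcup_{f\in S}\Gamma_f\Big|\ge(1-\mu)q|S|\qquad\text{whenever }|S|\le2k.
\end{equation}
Since $|\mathcal P|=q^N$ is polynomial in $q$, the field, the polynomial $F$ and all choices below can be found by exhaustive search. Subspaces and functionals are taken over $\mathbb F_2$.

\medskip\noindent
\emph{The classes.}
We construct a subspace $\Xi\subseteq\mathcal P$ with $T_y\Xi=T_y\mathcal P$ for all $y$. Start with $\Xi=\{0\}$ and put $I_y=|T_y\mathcal P|/|T_y\Xi|$, so that $\sum_y(I_y-1)<q^{d+1}$. Adjoining a uniformly random $f$ to $\Xi$ leaves $I_y$ unchanged with probability $1/I_y$, and halves it otherwise. This halves $I_y-1$ in expectation. Some $f$ therefore reduces the sum by at least one half, and the sum vanishes after at most $\log_2q^{d+1}$ steps. Enlarge $\Xi$ until $|\Xi|=Q$. The classes are its $q^N/Q=qQ^s$ cosets.

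\medskip\noindent
\emph{The signs.}
Let $\mathcal L_y$ be the space of functionals on $\Xi$ which vanish on $\Xi\cap\ker T_y$. It has at most $q^d$ elements. Choose functionals $\phi_{\lambda,y}$ on $\Xi$, one at a time, such that
\begin{equation}\label{eq:signs}
    \phi_{\lambda,y}\notin\mathcal L_y,\qquad
    \phi_{\lambda,y}+\phi_{\lambda',y'}\notin\mathcal L_y+\mathcal L_{y'}
    \quad\text{for }(\lambda,y)\ne(\lambda',y').
\end{equation}
At each step, fewer than $|\Lambda|q\cdot q^{2d}\le Q$ of the $Q$ functionals are excluded, so this is possible. Extend them linearly to $\mathcal P$, and define
\begin{equation*}
    (\gv_f)_{(\lambda,(y,b))}=
    \begin{cases}
        (-1)^{\phi_{\lambda,y}(f)},&T_yf=b,\\
        0,&\text{otherwise}.
    \end{cases}
\end{equation*}
Property (i) follows from \eqref{eq:expand} with $|S|=2$.

\medskip\noindent
\emph{Property (ii).}
Within a class, the set of $f$ with $T_yf=b$ is empty or a coset of $\Xi\cap\ker T_y$. By \eqref{eq:signs}, $\phi_{\lambda,y}$ takes its two values equally often on such a coset. Hence $\gv_f$ has mean zero.

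Similarly, the conditions $T_yf=b$ and $T_{y'}f=b'$ define the empty set or a coset of $\Xi\cap\ker T_y\cap\ker T_{y'}$, a subspace whose annihilator is $\mathcal L_y+\mathcal L_{y'}$. By \eqref{eq:signs}, the product of two entries with $(\lambda,y)\ne(\lambda',y')$ has mean zero. Two distinct entries with the same $(\lambda,y)$ are never both nonzero. Finally, since $T_y\Xi=T_y\mathcal P$, the mean square of the entry $(\lambda,(y,b))$ is $1/|T_y\mathcal P|$ if $b\in T_y\mathcal P$, and zero otherwise. This does not depend on the class.

\medskip\noindent
\emph{Property (iii).}
Number the vectors so that $|c_1|\ge|c_2|\ge\cdots$. It suffices to treat $S=\{1,\ldots,k\}$. Let $\nu_f$ be the number of points of $\Gamma_f$ which belong to some $\Gamma_{f'}$ with $f'<f$ and $f'\le k$.

For $\omega\in\Gamma_1\cup\cdots\cup\Gamma_k$, let $f$ be the first index with $\omega\in\Gamma_f$, and pick $\lambda\in X_f$. Row $(\lambda,\omega)$ of the relation gives
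\begin{equation*}
    |c_f|\le\sum_{f'>f,\ \omega\in\Gamma_{f'}}|c_{f'}|.
\end{equation*}
Summing over $\omega$, we get $\sum_{f\le k}(q-\nu_f)|c_f|\le\sum_f\nu_f|c_f|$, and thus
\begin{equation}\label{eq:collisions}
    q\sum_{f\le k}|c_f|\le2\sum_f\nu_f|c_f|.
\end{equation}

We claim that $\sum_{f\le l}\nu_f\le2\mu ql$ for every $l$. For $l\le k$, the sum equals $ql-|\Gamma_1\cup\cdots\cup\Gamma_l|$, and \eqref{eq:expand} applies. For $l>k$, divide $\{k+1,\ldots,l\}$ into at most $l/k$ blocks $S'$ of size at most $k$. When the sets $\Gamma_f$, $f\in S\cup S'$, are added in order, each contributes at most $q-\nu_f$ new points. So \eqref{eq:expand} gives $\sum_{f\in S\cup S'}\nu_f\le2\mu qk$, and the claim follows by summing over the blocks.

Since the $|c_f|$ are non-increasing, summation by parts yields $\sum_f\nu_f|c_f|\le2\mu q\|\cc\|_1$. Inserting this in \eqref{eq:collisions} proves (iii).
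\end{proof}

\end{document}
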